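# Minimax Normal Approximation for the Robbins-Monro Problem

Claude

*Autonomous unpublished manuscript*

## Section 1. Introduction

Suppose that at any level $x\in R$ one may observe a response with distribution function $G(\cdot;x)$ and mean $\mu(x)$, and that the root $\theta$ of $\mu$ is wanted. A *procedure* of length $n$ selects levels $X_1,\dots,X_n$, observes responses $Y_1,\dots,Y_n$, and reports an estimate $\hat\theta_n$. Each level, and the estimate, may be any measurable function of the preceding responses and of an auxiliary randomization. Given the past, $Y_k$ has distribution function $G(\cdot;X_k)$. The classical example is the Robbins-Monro process (RMP) [7],

$$X_{k+1}=X_k-aY_k/k,\qquad \hat\theta_n=X_{n+1}.\tag{1.1}$$

We regard the slope of $\mu$ and the variance of the response at the root as known, and choose units in which both are one. The gain $a=1$ then gives $T_n=\sqrt n(\hat\theta_n-\theta)$ the efficient limit law, the standard normal $\Phi$. Woodroofe [10] proved that the distribution function of $T_n$ is within $O(\log n/\sqrt n)$ of $\Phi$ if $|\mu(x)-(x-\theta)|\le\kappa(x-\theta)^2$ and the other conditions of Section 2 hold.

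We ask how much of this error could be removed by any other procedure. The answer is one half. Over the class defined by those conditions, with fixed constants and a bounded root,

$$\inf_{\text{procedures}}\ \sup_G\ \sup_y|Pr(T_n\le y)-\Phi(y)|\ \sim\ \frac{\kappa}{2}\,\frac{\log n}{\sqrt{2\pi n}},\tag{1.2}$$

while the maximal error of the RMP is asymptotically twice as large. The lower bound holds even for normal errors and increasing analytic regression functions.

Thus efficiency and the Berry-Esseen rate $n^{-1/2}$ are incompatible in this class, and we find the exact exchange between them. If the approximating normal law has variance $v_n\ge1$ with $v_n\to1$, the factor $\frac12\log n$ in (1.2) becomes $-\log(v_n-1+n^{-1/2})$. We also show that no method, the bootstrap included, estimates the distribution of a uniformly efficient estimator to order $n^{-1/2}$ throughout the class. Finally, for normal errors and a remainder bounded by $\kappa|x-\theta|^s$, the left side of (1.2) has exact order $n^{-(s-1)/2}$ if $1<s<2$ and $n^{-(s-1)/s}$ if $s>2$.

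The closest later work concerns averaged processes, which do not require a known slope. Building on [8], Sheshukova et al. [9] obtain the rate $n^{-1/4}$ for the efficient limit, and [1] shows that averaging with polynomial gains cannot in general do better. For linear recursions with bounded coefficients, [3] obtains $n^{-1/2}$ for both the normal and the bootstrap approximation. The lower bounds in these papers concern particular algorithms. The efficiency bounds we know of that cover all designs, such as the one in [11], concern only the limit law.

Our lower bound draws on two classical ideas: the logarithmic cost $\sum(X_k-\theta)^2$ studied by Lai and Robbins [6], and the convolution theorem of Hájek [5], in its Bayesian form. The new step is Lemma 3.1. It shows that a nearly efficient estimator cannot correct the bias which this cost produces.

## Section 2. Preliminaries

Let $F(\cdot;x)$ be the distribution of the error $Y-\mu(x)$ at level $x$, with variance $\sigma^2(x)$ and characteristic function $\varphi(t;x)$. Fix $s>1$, positive constants $\kappa,c_0,c_2,h$, constants $c_1\ge1$ and $c_3\ge2$, and $\frac12<\gamma_1<1<\gamma_2$. Let $\mathcal W_s$ be the class of families $G$, measurable in $x$, which have a root $|\theta|\le c_0$ and satisfy

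$$|\mu(x)-(x-\theta)|\le\kappa|x-\theta|^s,\qquad \gamma_1\le\frac{\mu(x)}{x-\theta}\le\gamma_2\quad(x\ne\theta),\tag{2.1}$$

$$\sigma^2(x)\le c_1,\qquad\sigma^2(\theta)=1,\qquad\int|z|^3F(dz;\theta)\le c_3,\tag{2.2}$$

$$|\varphi(t;x)-\varphi(t;\theta)|\le c_2t^2|x-\theta|,\qquad|t|\le h,\tag{2.3}$$

for all $x$. For $s=2$ these are the conditions of Theorem 3.2 of [10] at the efficient gain. There (2.3) is written for $\log\varphi$, which is equivalent after a change of constants. Let $\mathcal N_s\subset\mathcal W_s$ consist of the families with standard normal errors.

Let $\Phi_v$ be the centered normal distribution function with variance $v$, and put

$$\Delta_n(G,H)=\sup_y|Pr_G(T_n\le y)-H(y)|,\qquad R_n(\mathcal C,v)=\inf\,\sup_{G\in\mathcal C}\Delta_n(G,\Phi_v),$$

where the infimum is over all procedures of length $n$. Throughout, $\zeta$ is a standard normal variable. The letters $C$ and $c$ denote positive constants which do not depend on $n$, on $G$, or on the procedure.

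The first lemma is a uniform version of familiar facts (cf. [4]). Write $U_k=X_k-\theta$ and $Z_k=Y_k-\mu(X_k)$.

**Lemma 2.1.** *Consider the RMP with $a=1$ and $X_1=0$. Uniformly over $\mathcal W_s$, the sequence $kEU_k^2$ is bounded and tends to one, and $\sqrt kU_k$ is asymptotically standard normal. Over $\mathcal N_s$ we also have $E|U_k|^s\le Ck^{-s/2}$.*

*Proof.* Put $M_k=(Z_1+\dots+Z_k)/k$, $M_0=0$, and $V_k=U_{k+1}+M_k$. Let $\beta_k=\mu(X_k)/U_k$, with $0/0=1$. Then

$$V_k=(1-\beta_k/k)V_{k-1}+(\beta_k-1)M_{k-1}/k.$$

By (2.1) it follows that, for $p\geq 2$,

$$\|V_k\|_p\le Ck^{-\gamma_1}\Big(1+\sum_{j\le k}j^{\gamma_1-1}\|(\beta_j-1)M_{j-1}\|_p\Big).\tag{2.4}$$

Now $\|M_j\|_p\le Cj^{-1/2}$ for $p=2$, and for every fixed $p$ if the errors are normal. Since $\gamma_1>\frac12$, the two moment bounds follow.

By (2.3), $|\sigma^2(x)-1|\le2c_2|x-\theta|$, so $kEM_k^2\to1$. Also, for $|t|\le h\sqrt k$,

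$$|Ee^{it\sqrt kM_k}-\varphi(t/\sqrt k;\theta)^k|\le c_2t^2k^{-1}\sum_{j\le k}E|U_j|\to0.$$

Hence, along any sequence of families, $\sqrt kM_k$ is asymptotically standard normal and $kM_k^2$ is uniformly integrable. The $\beta_k$ are bounded and tend to one in probability. Therefore $\|(\beta_k-1)M_{k-1}\|_2=o(k^{-1/2})$ uniformly, and (2.4) gives $\|V_k\|_2=o(k^{-1/2})$. The remaining assertions follow. ∎

For the lower bounds the root will be random. Let $I\subset[-c_0,c_0]$ be a fixed interval of positive length with midpoint $\theta_0$. Put $n_0=\log^2n$ and $N=n+n_0$, and let $\theta$ be normal with mean $\theta_0$ and variance $1/n_0$. Then $\pi_n=Pr(\theta\notin I)$ tends to zero faster than any power of $n$.

Fix a procedure. Let $P_0$ be the joint law of $\theta$ and the data when $\mu(x)=x-\theta$ and the errors are standard normal. Put

$$\xi_k=X_k-\theta-Y_k,\qquad S_k=n_0(\theta_0-\theta)+\xi_1+\dots+\xi_k,\qquad W=S_n/\sqrt N,$$

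and define $D$ by $\sqrt N(\hat\theta_n-\theta)=W+D$.

**Lemma 2.2.** *Under $P_0$, the conditional law of $\theta$ given the randomization and $Y_1,\dots,Y_k$ is normal with variance $1/(n_0+k)$. The variable $W$ is standard normal and independent of $D$, and*

$$\Lambda:=E_0\min(D^2,1)\le8\big(2^{-1/2}-E_0e^{-T_n^2/2}+n_0/n\big).\tag{2.5}$$

*Proof.* The conditional density is proportional to $\exp\{-\frac12n_0(\theta-\theta_0)^2-\frac12\sum_{j\le k}(X_j-Y_j-\theta)^2\}$. It is normal with the stated variance, and its mean $\bar\theta_k$ satisfies $S_k=(n_0+k)(\bar\theta_k-\theta)$. So $W$ is standard normal and independent of the data, whereas $D=\sqrt N(\hat\theta_n-\bar\theta_n)$ is a function of the data. Consequently

$$2^{-1/2}E_0e^{-D^2/4}=E_0e^{-NT_n^2/2n}\ge E_0e^{-T_n^2/2}-n_0/n.$$

Since $1-e^{-u/4}\ge\frac15\min(u,1)$ for $u\ge0$, (2.5) follows. ∎

We will also use Pinsker's inequality in the following form. With standard normal errors, the laws of the data under regression functions $\mu$ and $\tilde\mu$ differ in total variation by at most

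$$\tfrac12\Big(\sum_{k\le n}E[\mu(X_k)-\tilde\mu(X_k)]^2\Big)^{1/2},\tag{2.6}$$

where the expectation is taken under either law. The same bound holds for the joint laws when $\theta$ is random.

## Section 3. Lower Bounds

The approximating distribution functions $H_n$ need not be normal. We require only that they be nearly as concentrated as $\Phi$, in the sense that

$$\int e^{-y^2/2}H_n(dy)\ge2^{-1/2}-\rho_n,\qquad n^{-1/2}\le\rho_n\to0.\tag{3.1}$$

Any sequence converging to $\Phi$ satisfies (3.1) for some $\rho_n$. If $H_n=\Phi_{v_n}$ with $1\le v_n\to1$, we may take $\rho_n=v_n-1+n^{-1/2}$. Write $\ell_n=\log(1/\rho_n)$.

**Theorem 3.1.** *If (3.1) holds, then for every sequence of procedures*

$$\liminf_{n\to\infty}\frac{\sqrt{2\pi n}}{\ell_n}\sup_{G\in\mathcal N_2}\Delta_n(G,H_n)\ge\kappa.$$

*This remains true if the supremum is restricted to the regression functions*

$$x-\theta-\frac{\iota\kappa(x-\theta)^2}{1+n\rho_n\ell_n(x-\theta)^2},\qquad\iota\in\{-1,0,1\},\quad\theta\in I.\tag{3.2}$$

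The functions (3.2) are analytic, satisfy $|\mu''|\le2\kappa$, and have $\mu'\to1$ uniformly. They depend on $n$, but a single family $G$ is enough to produce the same error infinitely often. Give $\mathcal N_2$ the metric $\min(1,\sup_x|\mu(x)-\tilde\mu(x)|)$.

**Theorem 3.2.** *If (3.1) holds, then for every sequence of procedures there is a dense $G_\delta$ set of $G\in\mathcal N_2$ on which*

$$\limsup_{n\to\infty}\sqrt{2\pi n}\,\ell_n^{-1}\Delta_n(G,H_n)\ge\kappa.$$

In particular, no procedure has $\Delta_n(G,H_n)=O(n^{-1/2})$ for every $G\in\mathcal N_2$ if $H_n\to\Phi$. Estimating $H_n$ from the data does not give this rate uniformly either.

**Corollary 3.1.** *Suppose that $\Delta_n(G,\Phi)\to0$ uniformly over the $G\in\mathcal N_2$ with linear regression function. Then for any distribution functions $\hat H_n$ computed from the data, and any $A<\infty$,*

$$\liminf_{n\to\infty}\ \sup_{G\in\mathcal N_2}Pr_G\big(\Delta_n(G,\hat H_n)>A/\sqrt n\big)\ge\tfrac12.$$

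For general $s>1$ and $v\ge1$, define

$$\rho=v-1+n^{1/s-1},\qquad r_n(v)=n^{-(s-1)/2}\int_0^1(t+\rho)^{-s/2}\,dt.\tag{3.3}$$

**Theorem 3.3.** *Let $s>1$ and $1\le\bar v<\infty$. There is a $c>0$ for which $R_n(\mathcal N_s,v)\ge c\,r_n(v)$ for $1\le v\le\bar v$ and all large $n$.*

To prove these results we perturb the model of Lemma 2.2. Let $g$ be a function with $0\le g\le b$, and put $\varepsilon=b\sqrt N$ and $g_k=g(X_k-\theta)$. Define $P_\pm$ like $P_0$, but with regression function $x-\theta\mp g(x-\theta)$. Let $\mathcal F_k$ be generated by $\theta$, the randomization, and $Y_1,\dots,Y_k$. Given $\mathcal F_{k-1}$, the variable $\xi_k$ is normal with variance one. Its mean is $0$ under $P_0$ and $\pm g_k$ under $P_\pm$. By (2.6), $P_\pm$ is within $\varepsilon$ of $P_0$ in total variation.

Fix $0<\tau\le1$, and let $f$ be the distribution function with density $w(y)=\tau/[\pi(\tau^2+y^2)]$. Put

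$$f_k(u)=Ef\Big(\frac{u+\zeta\sqrt{n-k}}{\sqrt N}\Big),\qquad w_k(u)=Ew\Big(\frac{u+\zeta\sqrt{n-k}}{\sqrt N}\Big),$$

$$\Gamma_\pm=N^{-1/2}\sum_{k=1}^nE_\pm[g_kw_{k-1}(S_{k-1})].$$

The quantity $\Gamma_\pm$ measures the displacement of $W$ caused by the perturbation. The next lemma limits how much of it the correction $D$ can undo.

**Lemma 3.1.** *There is a constant $C_\tau$, depending only on $\tau$, such that for $\varepsilon\le1$ and $0<\lambda\le\tau/(4\pi)$,*

$$\pm\big[E_\pm f(W+D)-E_0f(W+D)\big]\ge(1-C_\tau\varepsilon/\lambda)\Gamma_\pm-C_\tau\lambda\Lambda.\tag{3.4}$$

*Proof.* In this proof constants depend only on $\tau$. Since $|w'|+|w''|\le Cw$, we have

$$f_k'=\frac{w_k}{\sqrt N},\qquad|w_k''|\le\frac{Cw_k}N,\qquad|w_k(u+\alpha)-w_k(u)|\le\frac{C|\alpha|w_k(u)}{\sqrt N}\quad(|\alpha|\le1).\tag{3.5}$$

Moreover, $E_\pm[f_k(S_k)\mid\mathcal F_{k-1}]=f_{k-1}(S_{k-1}\pm g_k)$ and $E_\pm f_0(S_0)=E_0f(W)$. Summing the increments and using (3.5), we get

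$$\pm[E_\pm f(W)-E_0f(W)]\ge(1-C\varepsilon)\Gamma_\pm.\tag{3.6}$$

We next bound a weighted entropy by the same quantity $\Gamma_\pm$. Let $L_k$ be the density of $P_\pm$ with respect to $P_0$ on $\mathcal F_k$. Put $\eta(L)=L\log L-L+1$ and $A_k=E_0[w_k(S_k)\eta(L_k)]$. For a fixed $k$, abbreviate $L=L_{k-1}$, $u=S_{k-1}$, $\alpha=\pm g_k$ and $\bar w=w_{k-1}$. Then $L_k=L\exp(\alpha\xi_k-\alpha^2/2)$. A shift of the normal variable and an integration by parts give

$$E_0[w_k(S_k)\eta(L_k)\mid\mathcal F_{k-1}]=L\big[(\log L-1+\tfrac12\alpha^2)\bar w(u+\alpha)+\alpha\bar w'(u+\alpha)\big]+\bar w(u).$$

Subtracting $\bar w(u)\eta(L)$ leaves

$$L\log L\,[\bar w(u+\alpha)-\bar w(u)]+L\big[\alpha\bar w'(u+\alpha)-\bar w(u+\alpha)+\bar w(u)+\tfrac12\alpha^2\bar w(u+\alpha)\big].$$

By (3.5) this is at most $C\bar w(u)\,[\,L|\alpha\log L|/\sqrt N+L\alpha^2\,]$. We claim that

$$L|\alpha\log L|/\sqrt N\le L\alpha^2+C\eta(L)/N.$$

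For $L\le e^2$ this follows from $xy\le x^2+y^2$ and $L\log^2L\le C\eta(L)$. For $L>e^2$ it follows from $L\log L\le2\eta(L)$ and $|\alpha|\le N^{-1/2}$. Since $\alpha^2\le bg_k$, we obtain

$$A_k\le(1+C/N)A_{k-1}+Cb\,E_\pm[g_kw_{k-1}(S_{k-1})].$$

As $A_0=0$, iteration yields

$$E_0[w(W)\eta(L_n)]=A_n\le C\varepsilon\Gamma_\pm.\tag{3.7}$$

Finally, let $B=f(W+D)-f(W)$, so that $|B|\le\min(1,C|D|)$. Young's inequality gives

$$x(L_n-1)\le\eta(L_n)+e^x-1-x\le\eta(L_n)+x^2e^{|x|}.$$

Take $x=\lambda B/w(W)$, and then its negative. Multiply by $w(W)/\lambda$ and integrate to find

$$|E_\pm B-E_0B|\le A_n/\lambda+\lambda E_0\big[B^2w(W)^{-1}e^{\lambda/w(W)}\big].$$

Here $\lambda/w(W)\le(1+W^2)/4$, and under $P_0$ the variable $W$ is standard normal and independent of $D$. The last term is therefore at most $C\lambda\Lambda$. Together with (3.6) and (3.7), this proves (3.4). ∎

*Proof of Theorem 3.1.* Drop the subscripts from $\rho_n$ and $\ell_n$, and take

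$$J=n\rho\ell,\qquad g(u)=\frac{\kappa u^2}{1+Ju^2},\qquad b=\kappa/J,\qquad\lambda=\varepsilon\sqrt\ell.$$

Then $\varepsilon=O(1/\ell)$, $\lambda\to0$, $\varepsilon/\lambda\to0$, and $\lambda\rho=o(n^{-1/2})$. Since $g(u)\le\kappa J^{-1/2}|u|$, the functions (3.2) satisfy (2.1) for large $n$.

Consider the indices $\ell J\le k\le n/\ell$. The following limits are uniform in such $k$. Under $P_0$, $S_{k-1}/\sqrt N\to0$ in probability, so $w_{k-1}(S_{k-1})\to Ew(\zeta)$ in probability. By Lemma 2.2, $|X_k-\theta|$ is stochastically larger than $|\zeta|/\sqrt{n_0+k}$, whatever the design. Since $g$ increases with $|u|$, for each fixed $K$ we have

$$E_0\min(kg_k,K)\ge E\min(\kappa\zeta^2,K)-o(1).$$

The variable $\min(kg_k,K)\,w_{k-1}(S_{k-1})$ is bounded, so replacing $P_0$ by $P_\pm$ changes its expectation by $o(1)$. Letting $K\to\infty$, we conclude that

$$kE_\pm[g_kw_{k-1}(S_{k-1})]\ge\kappa Ew(\zeta)-o(1).$$

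The sum of $1/k$ over these indices is $\ell-3\log\ell+o(1)$, and the other terms of $\Gamma_\pm$ are nonnegative. Adding the two inequalities (3.4) therefore gives

$$E_+f(W+D)-E_-f(W+D)\ge\big(2\kappa Ew(\zeta)-o(1)\big)\frac{\ell}{\sqrt n}-2C_\tau\lambda\Lambda.\tag{3.8}$$

Let $\bar\Delta$ be $\pi_n$ plus the supremum of $\Delta_n(G,H_n)$ over (3.2). Under each of $P_0$, $P_+$ and $P_-$, the distribution function of $T_n$ is within $\bar\Delta$ of $H_n$. Since $f(W+D)$ is a monotone function of $T_n$ with values in $[0,1]$, the left side of (3.8) is at most $2\bar\Delta$. By (2.5) and (3.1), for large $n$,

$$\Lambda\le16(\rho+\bar\Delta).\tag{3.9}$$

Hence $(1+o(1))\bar\Delta\ge(\kappa Ew(\zeta)-o(1))\,\ell/\sqrt n$. The theorem follows because $\pi_n$ is negligible and $Ew(\zeta)\to(2\pi)^{-1/2}$ as $\tau\to0$. ∎

*Proof of Theorem 3.2.* The roots of two members of $\mathcal N_2$ differ by at most $\sup|\mu-\tilde\mu|/\gamma_1$. So the root is continuous and $\mathcal N_2$ is complete. By (2.6) the law of $T_n$ is weakly continuous in $G$, whence $\Delta_n(G,H_n)$ is lower semicontinuous. By Baire's theorem it suffices to show that, for $\kappa'<\kappa$ and any $n_1$, the closed set

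$$\{G:\ \sqrt{2\pi n}\,\Delta_n(G,H_n)\le\kappa'\ell_n\ \text{ for all }n\ge n_1\}\tag{3.10}$$

has empty interior.

Condition (2.1) says that $-\omega_-(x-\theta)\le\mu(x)-(x-\theta)\le\omega_+(x-\theta)$ for two nonnegative Lipschitz functions $\omega_\pm$. Let $\mu_1(x)=x-\theta_1+e_1(x)$ satisfy it. Given $\delta>0$, put $e=\operatorname{sgn}(e_1)(|e_1|-\delta)_+$. Choose $I$ containing $\theta_1$, of length less than $\delta$, and so short that $|\omega_\pm(x-\theta)-\omega_\pm(x-\theta_1)|\le\delta/2$ for $\theta\in I$ and all $x$.

For large $n$, the function $g$ of the preceding proof is at most $\min(\delta/2,\omega_-,\omega_+)$. Adding $e$ to any of the functions (3.2) then preserves (2.1). Indeed, where $e(x)>0$,

$$e(x)+g(x-\theta)\le\omega_+(x-\theta_1)-\delta/2\le\omega_+(x-\theta),$$

and the lower constraint is immediate. The case $e(x)<0$ is symmetric. The resulting functions lie within $3\delta$ of $\mu_1$.

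Now apply Theorem 3.1 to the procedure which adds $e(X_k)$ to each response before passing it to the given procedure. For large $n$, one of the functions just constructed violates the inequality in (3.10). Since $\delta$ is arbitrary, $\mu_1$ is not an interior point. ∎

*Proof of Corollary 3.1.* By (2.5), $\Lambda\to0$. The derivation of (3.8) did not involve $H_n$, so we may use it with $\rho=\Lambda+n^{-1/2}$ and $\tau=1$. For each large $n$ it yields a $\theta\in I$ at which the distribution functions of $T_n$ for $\iota=1$ and $\iota=-1$ are at distance at least $c\ell/\sqrt n>2A/\sqrt n$. Thus $\hat H_n$ cannot be within $A/\sqrt n$ of both. By (2.6) the two laws of the data differ in total variation by at most $\varepsilon\to0$, and the assertion follows. ∎

*Proof of Theorem 3.3.* Take $I=[-c_0/2,c_0/2]$, let $\rho$ be as in (3.3), and put $\bar\Delta=\pi_n+\sup_{\mathcal N_s}\Delta_n(G,\Phi_v)$. It suffices to show that $\bar\Delta\ge c\,r_n(v)$. Inequality (3.9) again follows from (2.5). Let $K\geq1$ be a large constant.

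Suppose first that $K\rho\le1$. Take $\tau=1$ and

$$J=Kn\rho,\qquad g(u)=\frac{\kappa|u|^s}{1+J^{s/2}|u|^s},\qquad b=\kappa J^{-s/2}.$$

The perturbed functions satisfy (2.1) for large $n$, and $\varepsilon\le2\kappa K^{-s/2}$.

For $n_0\le k\le n$, Lemma 2.2 shows that the event $\{\sqrt k|X_k-\theta|\ge\frac14,\ |S_{k-1}|\le2\sqrt N\}$ has $P_0$-probability at least $0.6$. Its $P_+$-probability is thus at least $\frac12$ when $K$ is large. On this event $g_kw_{k-1}(S_{k-1})\ge c(k+J)^{-s/2}$. Since $n^{1/s}\le J\le n$, it follows that

$$\Gamma_+\ge c\,n^{-(s-1)/2}\int_0^1(t+K\rho)^{-s/2}dt\ge c'K\rho\varepsilon,$$

with $c$ and $c'$ independent of $K$. For large $K$ we may take $\lambda=2C_\tau\varepsilon$ in Lemma 3.1, which gives

$$2\bar\Delta\ge\tfrac12\Gamma_+-C\varepsilon(\rho+\bar\Delta).$$

Fix $K$ so large that also $C\varepsilon\rho\le\frac14\Gamma_+$. Then $\bar\Delta\ge c\,\Gamma_+\ge c''r_n(v)$.

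If $K\rho>1$, then $r_n(v)\le Cn^{-(s-1)/2}$, and a simpler comparison is enough. Put $\delta=1/(36\bar v)$ and $b=\kappa(\delta/\sqrt n)^s$. Let $g(u)=b$ for $|u|>\delta/\sqrt n$, and $g(u)=0$ otherwise. Again (2.1) holds for large $n$. Compare $P_+$ with the law $P'$ given by the regression function $x-\theta-b$, whose root is $\theta+b$.

Lemma 2.2, applied to the responses $Y_k+b$, gives $P'(|X_k-\theta|\le\delta/\sqrt n)\le2\delta$. By (2.6), therefore,

$$b\sqrt{\delta n}\ge P_+(\hat\theta_n\le\theta)-P'(\hat\theta_n\le\theta)\ge\tfrac12-\Phi(-b\sqrt{n/v})-2\bar\Delta.$$

Since $b\sqrt n\to0$, this implies $2\bar\Delta\ge b\sqrt n/(6\sqrt{\bar v})=c\,n^{-(s-1)/2}$ for large $n$. ∎

## Section 4. Attainment of the Bounds

In this section the levels are those of the RMP with $a=1$ and $X_1=0$. Put $e_k=\mu(X_k)-U_k$. As in [6], $kX_{k+1}=\sum_{i\le k}(X_i-Y_i)$. We discard the first $m$ terms of this sum. With $q=n-m$, the estimate is

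$$\hat\theta_{mn}=\frac{nX_{n+1}-mX_{m+1}}{q}=\theta-\frac{Q_n}{q},\qquad Q_k=\sum_{i=m+1}^k(Z_i+e_i).\tag{4.1}$$

**Theorem 4.1.** *If $1\le v_n\to1$, then*

$$R_n(\mathcal W_2,v_n)\sim R_n(\mathcal N_2,v_n)\sim\frac{\kappa}{\sqrt{2\pi n}}\log\frac1{v_n-1+n^{-1/2}}.$$

*For $v_n=1$ this value is asymptotically attained by (4.1) with $m=\lfloor\sqrt n\rfloor$. For the RMP itself ($m=0$), the supremum of $\Delta_n(G,\Phi)$ over either class is asymptotic to $\kappa\log n/\sqrt{2\pi n}$.*

**Theorem 4.2.** *Let $s>1$ and $1\le\bar v<\infty$. For $1\le v\le\bar v$ and all large $n$,*

$$c\,r_n(v)\le R_n(\mathcal N_s,v)\le C\,r_n(v).$$

*If $s\le2$, the same holds with $\mathcal W_s$ in place of $\mathcal N_s$.*

Putting $v=1$ gives (1.2) and the orders stated in Section 1. For $s=2$ and a fixed $v>1$, the minimax order is $n^{-1/2}$.

In view of Section 3, the main task is to bound

$$d_{mn}=\sup_y|Pr(Q_n\le y)-\Phi_q(y)|.$$

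We replace the summands one at a time, by Lindeberg's method as it is applied to martingales in [2]. Throughout, $j=n-k+1$. For normal errors, the conditional expectation of $\Phi_{n-k}(y-Q_k)$ given the past is $\Phi_j(y-Q_{k-1}-e_k)$, so that

$$d_{mn}\le\sum_{k=m+1}^n\frac{E|e_k|}{\sqrt{2\pi j}}.\tag{4.2}$$

General errors require smoothing. Decrease $h$, if necessary, so that $h\le1$ and $|\varphi(t;\theta)|\le e^{-t^2/3}$ for $|t|\le h$ throughout the class. Normalize Fourier transforms by $\psi(y)=\int e^{ity}\hat\psi(t)\,dt$, and call the support of $\hat\psi$ the spectrum of $\psi$.

Let $\omega$ be a Schwartz probability density with spectrum in $[-h/2,h/2]$, and put $\Omega(y)=\int_{|z|\ge|y|-1}\omega(z)\,dz$. Then $\Omega*\omega(y)\ge c\int_{|z|\ge|y|}\omega(z)\,dz$. Hence, for a suitable $C$, the two functions $(1_{(-\infty,0]}\pm C\Omega)*\omega$ lie respectively above and below $1_{(-\infty,0]}$. Let $\psi$ denote either of them. Its derivative is a Schwartz function with integral $-1$ and spectrum in $[-h/2,h/2]$, and $|\psi(y)-1_{(-\infty,0]}(y)|\le C/(1+y^2)$.

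Let $Z_1',Z_2',\dots$ be independent with distribution $F(\cdot;\theta)$, and define

$$\psi_j(u)=E\psi(u+Z_1'+\dots+Z_{j-1}'),\qquad I_j(u,x)=\int\psi_j(u+z)\,[F(dz;x)-F(dz;\theta)].$$

By dominated convergence, uniformly over the class,

$$\sup|\psi_j'|\le\int|\widehat{\psi'}(t)|\,|\varphi(t;\theta)|^{j-1}dt=\frac{1+o(1)}{\sqrt{2\pi j}},\qquad j\to\infty.\tag{4.3}$$

The classical Berry-Esseen theorem gives $\psi_{q+1}(-y)=\Phi_q(y)+O(q^{-1/2})$. Summing the differences $E\psi_j(Q_k-y)-E\psi_{j+1}(Q_{k-1}-y)$, we find

$$d_{mn}\le\frac C{\sqrt q}+\max_\psi\,\sup_y\sum_{k=m+1}^n\Big(E|e_k|\sup|\psi_j'|+E|I_j(Q_{k-1}-y,X_k)|\Big).\tag{4.4}$$

The first estimate in the next lemma is essentially the one used in [10]. Alone it would contribute a second term of order $\log n/\sqrt n$ and spoil the constant. The second estimate, which uses the positivity of $F(\cdot;x)$, prevents this.

**Lemma 4.1.** *Let $\delta=|x-\theta|$ and $r=|u|/\sqrt j$. Under (2.2) and (2.3),*

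$$|I_j(u,x)|\le C\delta/j,\tag{4.5}$$

$$|I_j(u,x)|\le C\big(\delta j^{-1}r^{-3/4}+j^{-3/2}r^{-3/2}\big)\qquad\text{if }r\ge1.\tag{4.6}$$

*Proof.* Let $\nu=F(\cdot;x)-F(\cdot;\theta)$. Away from $t=0$, the transform of $\psi_j$ is the function $\widehat{\psi'}(t)\varphi(t;\theta)^{j-1}/(it)$. This vanishes for $|t|>h/2$ and is bounded by $C|t|^{-1}e^{-jt^2/3}$. Since $\nu$ has total mass zero, (2.3) gives $|I_j|\le C\delta\int|t|e^{-jt^2/3}dt$, which is (4.5).

Put $M=r^{1/4}$ and $L=M^2\sqrt j$. By (4.5) we may assume that $M\ge2/h$. Let $\chi_0$ be a real even Schwartz function with $\chi_0(0)=1$ and spectrum in $[-\frac12,\frac12]$, and put $\chi=2\chi_0-\chi_0^2$. Then $\chi$ has spectrum in $[-1,1]$, and $0\le1-\chi(z)\le C|z|^3$. Write $\tilde\psi(z)=\psi_j(u+z)-1_{(-\infty,0]}(u)$, so that $I_j=\int\tilde\psi\,d\nu$. Split $\tilde\psi$ into $\psi^*(z)=\tilde\psi(z)\chi(z/L)$ and a remainder.

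Since $|\nu|\le\nu+2F(\cdot;\theta)$, the remainder contributes at most

$$C\int[1-\chi(z/L)]\,[\nu(dz)+2F(dz;\theta)]\le C(\delta L^{-2}+L^{-3}),$$

by (2.3) and (2.2). This is within the bound (4.6).

The Schwartz function $\psi^*$ has spectrum in $[-h,h]$, so it contributes at most $c_2\delta\int t^2|\widehat{\psi^*}(t)|\,dt$. Chebyshev's inequality gives $|\tilde\psi(z)|\le Cj/u^2=CM^{-8}$ for $|z|\le|u|/2=LM^2/2$. As $\chi$ decreases rapidly,

$$\int|\psi^*|\le CLM^{-8}=C\sqrt j\,M^{-6}.$$

The part of $\int t^2|\widehat{\psi^*}|$ over $|t|\le M/\sqrt j$ is therefore at most $Cj^{-1}M^{-3}$.

For $|t|>M/\sqrt j\ge2/L$, multiplication by $\chi(z/L)$ shifts frequencies by at most $|t|/2$. Hence $|\widehat{\psi^*}(t)|\le C|t|^{-1}e^{-jt^2/12}$ there, and the rest of the integral is at most $Cj^{-1}e^{-M^2/12}$. This proves (4.6). ∎

We now estimate $d_{mn}$ when $q\ge cn$. For $\mathcal N_s$, and for $\mathcal W_s$ with $s\le2$, Lemma 2.1 gives $E|e_k|\le Ck^{-s/2}$. By (4.5), the terms $I_j$ contribute at most $C\sum k^{-1/2}j^{-1}\le Cn^{-1/2}\log n$ to (4.4). This is sufficient when $s<2$.

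When $s=2$, the same estimates give the preliminary bound $d_{mn}\le Cn^{-1/2}\log n$. Suppose that $j\le q/2$, and apply this bound with $k-1$ in place of $n$. With $r=|Q_{k-1}-y|/\sqrt j$ and $t_j=(n/j)^{1/4}$, it shows that

$$Pr(r\le t)\le Ct\sqrt{j/n},\qquad t\ge t_j.$$

In particular $E[r^{-3/2};\,r>t_j]\le Ct_j^{-1/2}\sqrt{j/n}$. Use (4.5) and the Schwarz inequality on $\{r\le t_j\}$, and (4.6) on its complement. Since $\|U_k\|_2\le Cn^{-1/2}$, we obtain

$$E|I_j(Q_{k-1}-y,X_k)|\le Cn^{-1/2}j^{-1}(j/n)^{1/8}.$$

These terms sum to $O(n^{-1/2})$. By (4.5), so do the terms with $j>q/2$.

Thus (4.2) and (4.4) give, for $\mathcal N_s$ and for $\mathcal W_s$ with $s\le2$,

$$d_{mn}\le C\sum_{k=m+1}^nk^{-s/2}j^{-1/2}.\tag{4.7}$$

For $s=2$ we have, more precisely, $E|e_k|\le(\kappa+o(1))/k$ by Lemma 2.1, and

$$\sum_{k=m+1}^nk^{-1}j^{-1/2}=n^{-1/2}\Big[\log\frac n{m+1}+O(1)\Big],$$

where the terms with $k>n/2$ contribute $O(n^{-1/2})$. By (4.3), if $n/(m+1)\to\infty$, then uniformly over $\mathcal W_2$,

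$$d_{mn}\le\frac{\kappa+o(1)}{\sqrt{2\pi n}}\log\frac n{m+1}.\tag{4.8}$$

*Proof of Theorems 4.1 and 4.2.* Let $m$ be the integer part of $\max\{n(1-1/v),\,n^{1/s}\}$. Then $q\ge cn$, and $m$ is of exact order $n\rho$, with $\rho$ as in (3.3). The right side of (4.7) is consequently at most $Cr_n(v)$. When $s=2$, the logarithm in (4.8) equals $\log(1/\rho)+O(1)$.

By (4.1), the estimate $\hat\theta_{mn}$ has $\Delta_n(G,\Phi_{n/q})=d_{mn}$. If $n/q\le v$, add to it an independent centered normal variable with variance $(v-n/q)/n$. Then $\Delta_n(G,\Phi_v)\le d_{mn}$.

If $n/q>v$, then $m\le n^{1/s}$ and $\rho$ is of order $n^{1/s-1}$. Replacing $\Phi_{n/q}$ by $\Phi_v$ costs $O(n^{1/s-1})$. This is $O(r_n(v))$, and for $s=2$ it is negligible beside the right side of (4.8). Together with Theorems 3.1 and 3.3, these bounds prove all the assertions about $R_n$ and its attainment.

It remains to treat the RMP. The upper bound is (4.8) with $m=0$. For the lower bound take normal errors, $\theta=0$, and $\mu(x)=x-g(x)$. Here $g(x)=\kappa x^2/(1+Jx^2)$, with $J$ a constant large enough for (2.1). The identity underlying (4.2) gives

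$$Pr(Q_n\le0)-\tfrac12=\sum_{k=1}^nE\big[\Phi_j(g(X_k)-Q_{k-1})-\Phi_j(-Q_{k-1})\big],$$

where $Q_{k-1}=-(k-1)X_k$. Every bracket is nonnegative. For $\log n\le k\le n/\log n$, Lemma 2.1 shows that $k\sqrt{2\pi n}$ times the bracket converges in law to $\kappa\zeta^2$, uniformly in $k$. By Fatou's lemma the sum is at least $(\kappa-o(1))\log n/\sqrt{2\pi n}$. ∎

Two limitations should be noted. First, the estimate (4.1) uses the slope at the root. The lower bounds apply all the more when the slope is unknown, but we have not determined whether the constant in (1.2) can then be reached. Second, for $s>2$ the orders in Theorem 4.2 are smaller than $n^{-1/2}$, and we have proved that they are attained only for normal errors.
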